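# Subgraph Counting under Local Differential Privacy: Nowhere Density Is the Exact Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the subgraph-closed graph classes on which all subgraph counts can be published accurately under pure edge local differential privacy. An estimate is *$t$-accurate* if it lies between the true count and the count that remains after deleting some $t$ edges. Such an estimate has small relative error unless a few edges carry much of the count.

For every fixed pattern with $k$ vertices, $\ell$ edges and no isolated vertex, we give a $(k+1)$-round algorithm that is $\tilde O(w^{2k+1}n^{1-1/(4\ell^2)})$-accurate for a fixed privacy budget. Here $n$ is the number of users and $w$ is the weak $k$-coloring number of the input, a distance-$k$ version of degeneracy. No degree bound is needed. This gives $t\le n^{1-\Omega(1)}$ on every nowhere dense class, including planar graphs and all classes of bounded expansion. A similar result holds for induced subgraphs.

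Conversely, on every subgraph-closed class that is not nowhere dense, there is a length $k$ for which no algorithm with a fixed budget, however interactive, distinguishes graphs with no $k$-cycle from graphs with $\Omega(n)$ edge-disjoint $k$-cycles. The hard graphs have degeneracy at most two. Finally, for $k$-cycles with $k\ge 9$ in planar graphs of maximum degree at most $\sqrt n$, the optimal $t$ is $n^{1-\Theta(1/k)}$.

**Keywords:** local differential privacy, subgraph counting, nowhere dense classes, weak coloring numbers, parameterized accuracy

## 1 Introduction

Under edge local differential privacy [QYY+17], each user of a network knows their own neighbors and randomizes everything that they send to an untrusted server. Subgraph counting is a basic task in this model [IMC21, ELRS23]. It is difficult because a copy of a pattern is usually spread over several users, and each of them adds noise.

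Hillebrand, Suppakitpaisarn and Shibuya [HSS24] proposed to overcome this difficulty through the structure of the input. Their goal was to publish meaningful counts of long cycles in sparse networks, which may contain vertices of very large degree. For odd $k$ and bounded degeneracy, they count $k$-cycles with error $\tilde O(d_{\max}^{1/2}n^{(k-2)/2})$, where $d_{\max}$ is the maximum degree. Chen and Peng [CP26] later showed that the optimal worst-case error for a connected $k$-vertex pattern in graphs of maximum degree $d$ is $\tilde\Theta(\sqrt n\,d^{k-2})$.

These results do not say when the published number is close to the true one. Consider a planar graph with $d_{\max}=n^{1/4}$ and $\Theta(n)$ five-cycles, all edge-disjoint. Both error bounds exceed the count.

A better worst-case bound cannot settle the matter. Take an odd $k$-cycle and replace each of $(k-1)/2$ pairwise non-adjacent vertices by $\Theta(n)$ twins. The result is planar and has $\Theta(n^{(k-1)/2})$ cycles of length $k$, the largest order possible at bounded degeneracy [HSS24]. One edge lies on all of them. In the worst case, then, no private algorithm improves on the answer zero by more than a constant factor.

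In this example the count is fragile, since one deletion destroys it. The natural goal is to be accurate whenever the count is not fragile. Let $\#H(G)$ be the number of copies of $H$ in $G$. We call $X$ *$t$-accurate* if
$$\min_{F\subseteq E(G),\ |F|\le t}\#H(G-F)\ \le\ X\ \le\ \#H(G).$$
This is an established guarantee in the central model, where a trusted curator achieves $t=O(\varepsilon^{-1}\log n)$ on every graph [FDY22, LRSS25]. Let $\Delta_H(G)$ be the largest number of copies that contain one edge of $G$. A $t$-accurate estimate has additive error at most $t\,\Delta_H(G)$. We ask which graph classes allow $t=o(n)$ for every pattern in the local model.

| Input graphs | Pattern | Upper bound | Lower bound |
|---|---|---|---|
| Bounded degeneracy [HSS24] | odd $C_k$ | $\tilde O(d_{\max}^{1/2}n^{(k-2)/2})$ | |
| Maximum degree $d$ [CP26] | connected | $\tilde O(\sqrt n\,d^{k-2})$ | $\Omega(\sqrt n\,d^{k-2})$ |
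| Nowhere dense class (**this work**) | any | $\Delta_H\, n^{1-1/(4\ell^2)+o(1)}$ | |
| Planar, $d_{\max}\le\sqrt n$ (**this work**) | $C_k$, $k\ge9$ | $\tilde O(\Delta_H\, n^{1-1/(4k)})$ | $\Omega(n^{1-6/k})$ with $\Delta_H\le1$ |
| Subgraph-closed class, not nowhere dense (**this work**) | some $C_k$ | | $\Omega(n)$ with $\Delta_H\le1$ |

**Table 1.** Additive error for a fixed privacy budget and a fixed pattern with $k$ vertices, $\ell$ edges and no isolated vertex.

### 1.1 Our Contribution

We answer this question for all classes closed under taking subgraphs (Theorem 18).

> For a fixed budget of pure edge local differential privacy, a subgraph-closed class admits $o(n)$-accurate counting of every pattern if and only if it is nowhere dense. In that case every pattern $H$ admits $n^{1-c}$-accurate counting, where $c>0$ depends only on $H$.

Here and below, patterns are fixed and have no isolated vertices.

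**Algorithm.** One algorithm serves all classes (Theorem 12). It is private on every graph, runs in polynomial time and uses at most $k+1$ rounds. With high probability it is $t$-accurate for
$$t=\tilde O\big(\varepsilon^{-3}\,w^{2k+1}\,n^{1-1/(4\ell^2)}\big),$$
where $\varepsilon\le 1$ is the budget and $w$ is the weak $k$-coloring number. The algorithm does not need to know $w$.

On a nowhere dense class, the relative error is therefore polynomially small whenever $\Delta_H(G)\le n^{c-1}\#H(G)$ for a constant $c<1/(4\ell^2)$. This covers the five-cycle example above, and it allows vertices of degree $\Theta(n)$. Theorem 13 extends the algorithm to induced copies, with a smaller saving in the exponent.

**Lower bounds.** On every other subgraph-closed class, counting cycles of some fixed length requires additive error $\Omega(n)$ (Theorem 16). This holds even on graphs of degeneracy at most two in which each edge lies on at most one such cycle. The characterization thus also holds for plain additive error on these instances. It shows that bounded degeneracy alone does not make long cycles countable.

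The saving in the exponent must shrink as the pattern grows. For $k$-cycles with $k\ge9$ in planar graphs with $d_{\max}\le\sqrt n$, the optimal $t$ lies between $\Omega(n^{1-6/k})$ and $\tilde O(n^{1-1/(4k)})$ (Theorem 17).

### 1.2 Technical Overview

As in [HSS24], the users first publish noisy degrees. We round them to powers of two and group the copies of $H$ by the rounded degrees of their vertices. There are polylogarithmically many groups, which we call *types*.

Cutting the cycles of $H$ turns it into a forest. The rounded degrees then give a public upper bound $U$ on the number $N$ of copies of a given type. By passing noisy messages along the forest, we estimate $N$ within $n^{-\Omega(1)}U$ on every graph.

This estimate is useless when $N$ is much smaller than $U$. Our main structural result shows that such types are fragile, provided that the forest is chosen to minimize $U$. All their copies can be destroyed by deleting about $w^{2k+1}n\,(N/U)^{1/\ell}$ edges. So each type is either estimated with small relative error or can be discarded cheaply. The vertex ordering that defines $w$ appears only in the analysis and is never computed.

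For the lower bound, the difficulty is that both endpoints know an edge and can be queried adaptively. We attach many pendant paths to each vertex of a base graph, and we represent a base edge by a link between two random path ends. If each end is one of $d$ candidates, the link changes the likelihood of a transcript by a factor $1\pm O(d^{-1/2})$ in every fixed moment. The parity of the five links of a base cycle then has an effect of only $O(d^{-5/2})$. This is small enough to change, one at a time, the parities of all five-cycles in a Behrend-type base graph.

### 1.3 Related Works

Our estimator for one type is assembled from known tools. Noisy aggregation along walks appears in [BSH24]. Hu, Wang and Dong [HWD26] extended it to trees and combined it with color coding [AYZ95]. Chen and Peng [CP26] check non-tree edges with random signs, an idea that goes back to trace estimation [Hut89]. The error bounds of [HWD26, CP26] are stated in terms of the maximum degree. The bound of [CP26] is better than ours when degrees are very small, and we do not improve its worst case. What we add is the decomposition into types, the choice of a forest for each type, and the resulting guarantee for each instance.

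Nowhere dense classes were introduced by Nešetřil and Ossona de Mendez [NO11]. Under a complexity assumption, they are exactly the subgraph-closed classes with fixed-parameter tractable first-order model checking [GKS17]. Our characterization is unconditional.

Without privacy, $H$-freeness can be tested with few random neighbor queries on minor-free classes [CS19], classes of bounded expansion [HKM+25, AGL+25] and nowhere dense classes [ND26]. The idea of recombining pieces of edge-disjoint copies comes from [CS19, HKM+25]. Our Theorem 7 is a quantitative counting form of it, proved by the entropy method as in [KR11]. Private testers that query the true graph are studied in [FGMS26]. In our model the server has no such access. Query lower bounds for testing cycle-freeness at bounded arboricity appear in [ELR24], but they do not apply to protocols in which every user speaks.

Our base graphs follow [Beh46, RS78, Alo02]. Hiding cycles behind parities is familiar from streaming lower bounds [VY11].

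## 2 Preliminaries

### 2.1 Notations

The input is a simple graph $G=(V,E)$ with $n\ge3$ vertices and $m$ edges. A vertex $y$ has neighborhood $\mathcal N(y)$ and degree $d_y$. We set $d_{\max}=\max\{1,\max_y d_y\}$.

A *pattern* is a fixed graph $H$ with $k$ vertices, $\ell\ge1$ edges and no isolated vertex. It need not be connected. An *embedding* is an injective map $x:V(H)\to V$, written $v\mapsto x_v$, that sends edges to edges. It is *induced* if it also sends non-edges to non-edges. Dividing the numbers of embeddings and induced embeddings by $|\mathrm{Aut}(H)|$ gives $\#H(G)$ and $\#^{\mathrm{ind}}H(G)$. Embeddings are *edge-disjoint* if the images of $E(H)$ under them are disjoint.

Hidden constants may depend on $k$, and $\tilde O$ hides powers of $\log n$ whose exponents depend only on $k$.

**Definition 1 (accuracy).** A number $X$ is *$t$-accurate* for a statistic $f$ on $G$ if there are sets $F_1,F_2\subseteq E$ of size at most $t$ with $f(G-F_1)\le X\le f(G-F_2)$.

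For $f=\#H$ we may take $F_2=\emptyset$, which gives the definition in the introduction.

### 2.2 Edge Local Differential Privacy

An algorithm makes finitely many queries, each addressed to one user. The server chooses each query from the public transcript, which consists of its own coins and the earlier answers. The user answers by applying the query to their adjacency vector, with fresh randomness.

**Definition 2 ([QYY+17, HSS24]).** A query has *budget* $\varepsilon'$ if changing one bit of the adjacency vector changes the probability of every set of answers by a factor of at most $e^{\varepsilon'}$. An algorithm is *$\varepsilon$-edge locally differentially private* ($\varepsilon$-edge LDP) if, in every execution, the budgets of the queries to each user sum to at most $\varepsilon$.

Our algorithms use only Laplacian queries [DMNS06]. For a public vector $M\in\mathbb R^V$, the answer
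$$\sum_{y'\in\mathcal N(y)}M(y')+\mathrm{Lap}\big(\|M\|_\infty/\varepsilon'\big)$$
has budget $\varepsilon'$.

Our lower bounds use only one consequence of the budget condition: adding an edge changes the probability of every set of transcripts by a factor of at most $e^{2\varepsilon}$. They therefore also hold when pure edge privacy is required only of the whole transcript, as in [CP26].

### 2.3 Weak Coloring Numbers and Nowhere Dense Classes

**Definition 3.** Fix a linear order on $V$. A vertex $y'$ is *weakly $r$-reachable* from $y$ if some path of length at most $r$ from $y$ to $y'$ has $y'$ as its earliest vertex. Length zero is allowed. The *weak $r$-coloring number* $\mathrm{wcol}_r(G)$ is the minimum, over all orders, of the largest number of vertices that are weakly $r$-reachable from one vertex.

If $G$ has degeneracy $\delta$, then $\mathrm{wcol}_1(G)=\delta+1$. Throughout, $w=\mathrm{wcol}_k(G)$. Thus $\delta<w$ and $m<wn$. Deleting edges does not increase $w$.

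**Definition 4.** Let $G^{(r)}$ be obtained from $G$ by replacing each edge with a path of length $r$. A class $\mathcal C$ is *nowhere dense* if for every $r\ge1$ there is a $j$ such that no member of $\mathcal C$ contains $K_j^{(r)}$ as a subgraph.

Classes are always closed under isomorphism.

**Theorem 5 ([NO11, Zhu09, HOQ+17]).** Fix $r$. If $\mathcal C$ is nowhere dense, then $\mathrm{wcol}_r(G)\le n^{o(1)}$ uniformly over the $n$-vertex graphs $G\in\mathcal C$. On a class of bounded expansion, $\mathrm{wcol}_r$ is bounded. On planar graphs it is $O(r^3)$.

We also use Burkholder's inequality [Bur66]. Let $Y$ be a finite martingale that starts at zero, and let $[Y]$ be the sum of its squared increments. For $1<p<\infty$, the $L_p$-norms of the final value of $Y$ and of $[Y]^{1/2}$ agree up to a factor that depends only on $p$.

## 3 Degree Types and Their Properties

The first round gives each user a public weight.

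> **Algorithm 1: GetWeights$(\varepsilon)$**
>
> 1. **[User $y$]** Send $\tilde d_y=d_y+\mathrm{Lap}(2/\varepsilon)$.
> 2. **[Server]** Let $\beta=(2/\varepsilon)\ln(2n^2)$. Publish $D(y)$, the least power of two that is at least $\min\{n,\max\{1,\tilde d_y+\beta\}\}$.

Write $W=\sum_yD(y)$ and $D^*=\max_yD(y)$. We always have $W\ge n$ and $D^*\le2n$. Let $\varepsilon\le1$. With probability at least $1-1/(2n)$, every noise term has absolute value at most $\beta$. In that case $d_y\le D(y)\le2(d_y+2\beta)$ for all $y$, so
$$D(y)\ge d_y\ \text{ for all }y,\qquad W=\tilde O(wn/\varepsilon),\qquad D^*=\tilde O(d_{\max}/\varepsilon).\tag{1}$$
All accuracy arguments in Sections 3–5 fix weights that satisfy (1).

A *type* $\sigma$ assigns a power of two $\sigma_v\in[1,2n]$ to each $v\in V(H)$. The set $\Sigma$ of types has size $O(\log^kn)$. For a fixed type, let $V_v=\{y:D(y)=\sigma_v\}$. Then
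$$|V_v|\le W/\sigma_v.\tag{2}$$
An embedding has type $\sigma$ if $x_v\in V_v$ for all $v$. Let $N_\sigma$ and $N_\sigma^{\mathrm{ind}}$ be the numbers of embeddings and induced embeddings of type $\sigma$.

An *unfolding* of $H$ is a forest $T$ built as follows. Choose a set of *cut edges* whose removal from $H$ leaves a forest. For each cut edge $e$, call one endpoint its *tail* and the other its *head*. Replace $e$ by an edge from its tail to a new leaf $\bar e$. The forest $T$ has $\ell$ edges and at most $k+\ell$ nodes. We call the nodes in $V(H)$ *original*.

Let $T'$ be a subforest of $T$ with $p$ components, each containing an original node. Define
$$U_\sigma(T')=W^{p}\prod_{v\in V(T')\cap V(H)}\sigma_v^{\deg_{T'}(v)-1}.$$
A *$\sigma$-map* of $T'$ is a homomorphism $x:T'\to G$ with $x_v\in V_v$ for each original node $v$. It need not be injective.

**Lemma 6.** The forest $T'$ has at most $U_\sigma(T')$ $\sigma$-maps. For each node $b$ of $T'$ and each $y\in V$, at most $D(y)\,U_\sigma(T')/W$ of them satisfy $x_b=y$.

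*Proof.* First suppose that $T'$ is connected. Root it at $b$ and choose images from the root downward. A child of an original node $v$ has at most $\sigma_v$ possible images, by (1). A non-root original node $v$ has $\deg_{T'}(v)-1$ children, and a non-root new leaf has none.

The children of the root have at most $D(y)^{\deg_{T'}(b)}$ joint images. This equals $D(y)$ if $b$ is a new leaf. It equals $D(y)\sigma_b^{\deg_{T'}(b)-1}$ if $b$ is original and $y\in V_b$. This proves the second bound, and summing over $y$ proves the first. For a general forest, multiply over the components. ∎

Let $U_\sigma=\min_TU_\sigma(T)$, where $T$ ranges over the unfoldings of $H$. The server can compute this number, and $N_\sigma\le U_\sigma$ by Lemma 6. The next theorem gives a converse for types with many edge-disjoint embeddings. Set $\kappa=2\,k!\,(2k^2)^k$.

**Theorem 7.** If $G$ has $\nu\ge1$ pairwise edge-disjoint embeddings of type $\sigma$, then
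$$N_\sigma\ \ge\ \Big(\frac{\nu}{\kappa\,w^{2k}\,W}\Big)^{\ell}\,U_\sigma .$$
If these embeddings are induced, the same bound holds for $N_\sigma^{\mathrm{ind}}$.

*Proof.* Fix an order on $V$ that attains $w$.

*Step 1: a uniform subfamily.* Label the vertices of $G$ independently. A vertex receives each label $v\in V(H)$ with probability $\pi=1/(2k^2w)$ and is blank otherwise. Keep an embedding $x$ of the given family if both of the following hold:

- $x_v$ has label $v$ for every $v$;
- every vertex outside the image of $x$ that is an earlier neighbor of a vertex in the image is blank.

The second condition concerns at most $kw$ vertices. So $x$ is kept with probability at least $\pi^k(1-k^2w\pi)=\pi^k/2$. Fix a labeling that keeps at least this fraction of the family. By the pigeonhole principle, there is a family $\mathcal Q$ of
$$q\ \ge\ \nu/(\kappa w^k)$$
kept embeddings that all induce the same order on $V(H)$. Put $Z=w^kW/q$.

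*Step 2: an elimination forest.* Define a rooted forest $\Phi$ on $V(H)$ recursively. The earliest vertex of each component of $H$ is a root. After removing it from its component, the earliest vertices of the resulting components become its children, and so on. Let $H_v$ consist of $v$ and its descendants. By construction:

1. $H_v$ is connected in $H$, and $v$ is its earliest vertex;
2. every edge of $H$ joins a vertex to one of its ancestors;
3. for each child $u$ of $v$, some edge of $H$ joins $v$ to $H_u$.

Let $\mathrm{ch}(v)$ be the number of children of $v$. Let $\mathrm{up}(v)$ be the number of ancestors of $v$ that are adjacent to it in $H$. Suppose that $\Phi$ has $p$ roots and $\lambda$ leaves, and let $I$ be its set of non-leaf vertices. Then
$$\sum_v\mathrm{up}(v)=\ell,\qquad\sum_{v\in I}(\mathrm{ch}(v)-1)=\lambda-p.$$
Every leaf has $\mathrm{up}(v)\ge1$, because $H$ has no isolated vertex.

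Let $A(v)$ consist of $v$ and its ancestors. Let $n_v$ be the number of distinct restrictions to $A(v)$ of members of $\mathcal Q$. If $x\in\mathcal Q$ and $u\in A(v)$, then $x_u$ is weakly $k$-reachable from $x_v$, by property 1 applied to $H_u$. With (2), this gives
$$n_v\le w^kW/\sigma_v.\tag{3}$$
If $\mathrm{up}(v)\ge1$, the restriction of $x$ to $A(v)$ determines an edge of $x$. By edge-disjointness it determines $x$. Hence
$$\mathrm{up}(v)\ge1\quad\Longrightarrow\quad n_v=q\ \text{ and }\ \sigma_v\le Z.\tag{4}$$

*Step 3: many embeddings.* Call a map $x:V(H)\to V$ *spliced* if, for every $v$, it agrees on $A(v)$ with some member of $\mathcal Q$. A spliced map has type $\sigma$. It is injective because $x_v$ has label $v$, and it preserves edges by property 2. So it is an embedding.

If the members of $\mathcal Q$ are induced, then so is every spliced map $x$. To see this, let $x_ux_v\in E$ with $x_v$ earlier than $x_u$. Choose $x'\in\mathcal Q$ with $x'_u=x_u$. The vertex $x_v$ is a non-blank earlier neighbor of $x'_u$, so it lies in the image of $x'$. Its label forces $x_v=x'_v$. As $x'$ is induced, $uv\in E(H)$.

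To count spliced maps, let $\mathbf x$ be uniform on $\mathcal Q$, and let $h_v$ be the entropy of its restriction to $A(v)$. Generate a random map $\mathbf y$ from the roots of $\Phi$ downward. Given all earlier choices, draw $\mathbf y_v$ from the law of $\mathbf x_v$ conditioned on $\mathbf x$ agreeing with $\mathbf y$ on $A(v)\setminus\{v\}$. By induction, $\mathbf y$ and $\mathbf x$ have the same law on each $A(v)$. In particular, $\mathbf y$ is always spliced.

In the chain rule for the entropy of $\mathbf y$, a root $v$ contributes $h_v$, and a vertex $v$ with parent $u$ contributes $h_v-h_u$. The total is $\sum_v(1-\mathrm{ch}(v))h_v$. We have $h_v=\log q$ at the leaves, by (4), and $h_v\le\log n_v$ everywhere. By (3), the number of spliced maps is therefore at least
$$q^\lambda\prod_{v\in I}\Big(\frac{\sigma_v}{w^kW}\Big)^{\mathrm{ch}(v)-1}\ \ge\ Z^{-\lambda}\,W^p\prod_{v\in I}\sigma_v^{\mathrm{ch}(v)-1}.\tag{5}$$

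*Step 4: a matching unfolding.* For each vertex $v$ and each child $u$ of $v$, retain one edge between $v$ and $H_u$. By induction from the leaves, the retained edges inside $H_v$ form a spanning tree of $H_v$. Cut every other edge, with its descendant endpoint as the tail.

The resulting unfolding $T$ has $p$ components, and $\deg_T(v)=\mathrm{ch}(v)+\mathrm{up}(v)$. By (4),
$$U_\sigma\le W^p\prod_{v\in I}\sigma_v^{\mathrm{ch}(v)-1}\prod_{v\in I}\sigma_v^{\mathrm{up}(v)}\prod_{v\notin I}\sigma_v^{\mathrm{up}(v)-1}\le Z^{\ell-\lambda}\,W^p\prod_{v\in I}\sigma_v^{\mathrm{ch}(v)-1}.$$
So (5) is at least $Z^{-\ell}U_\sigma$. Finally, $Z\le\kappa w^{2k}W/\nu$. ∎

The following corollary converts an additive error of $\eta U_\sigma$ into a small number of edge deletions.

**Corollary 8.** For every type $\sigma$ and every $\eta>0$, there is a set $F_\sigma\subseteq E$ with
$$|F_\sigma|\le\ell\kappa\,w^{2k}\,W\,\eta^{1/\ell}+1$$
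such that at most $\max\{0,N_\sigma-\eta U_\sigma\}$ embeddings of type $\sigma$ avoid $F_\sigma$. The same holds for the induced embeddings in $G$, with $N_\sigma^{\mathrm{ind}}$ in place of $N_\sigma$.

*Proof.* Let $\tau=N_\sigma/U_\sigma$. Take a maximal edge-disjoint family of embeddings of type $\sigma$, and let $F$ be the set of its edges. Every embedding of type $\sigma$ uses an edge of $F$. Theorem 7 gives $|F|\le\ell\kappa w^{2k}W\tau^{1/\ell}$. If $\tau\le\eta$, take $F_\sigma=F$.

Otherwise, charge each embedding to one of its edges in $F$. Let $F_\sigma$ consist of the $\lceil(\eta/\tau)|F|\rceil$ edges with the largest charges. They meet at least $(\eta/\tau)N_\sigma=\eta U_\sigma$ embeddings. The size bound follows from $(\eta/\tau)\tau^{1/\ell}\le\eta^{1/\ell}$. The induced case is identical. ∎

## 4 Subgraph Counting Algorithm

### 4.1 Estimating One Type

Algorithm 2 estimates $N_\sigma$ by passing messages along an unfolding. Random signs test whether each new leaf has the same image as the corresponding head. Random colors enforce injectivity.

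> **Algorithm 2: EstimateType$(H,\sigma,T,\varepsilon')$**
>
> 1. **[Server]** For every $y\in V$, draw a color $\chi(y)\in V(H)$ and, for every cut edge $e$, a sign $z_e(y)\in\{-1,1\}$. All choices are uniform and independent. For original nodes $v$ and new leaves $\bar e$, set
> $$g_v(y)=\mathbb 1[y\in V_v,\ \chi(y)=v]\prod_{e\text{ with head }v}z_e(y),\qquad g_{\bar e}(y)=z_e(y).$$
> 2. **[Server]** Root each component of $T$ at an original node.
> 3. For each node $b$ of $T$, children before parents:
>    - **[Server]** Publish $M_b(y)=g_b(y)\prod_{a\text{ child of }b}S_a(y)$ for all $y$.
>    - **[User $y$]** If $b$ is not a root, send $S_b(y)=\sum_{y'\in\mathcal N(y)}M_b(y')+\mathrm{Lap}(\|M_b\|_\infty/\varepsilon')$.
> 4. **[Server]** Return $k^k\prod_{\text{roots }r}\sum_yM_r(y)$.

Each user answers $\ell$ Laplacian queries of budget $\varepsilon'$. Nodes of equal height can be processed together, so $k$ rounds suffice.

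**Lemma 9.** Let $\varepsilon'\le1$. The output of Algorithm 2 has mean $N_\sigma$ and variance at most
$$c_k\,U_\sigma(T)^2\,\frac{D^*+(\ln n/\varepsilon')^{2\ell}}{n},$$
where $c_k\ge1$ depends only on $k$.

*Proof.* Write $U=U_\sigma(T)$.

*Colors and signs.* Without Laplacian noise, the output would be $k^kY_0$, where
$$Y_0=\sum_{\sigma\text{-maps }x\text{ of }T}\ \prod_bg_b(x_b).$$
The term of $x$ has mean $k^{-k}$ if $x$ is injective on $V(H)$ and sends each $\bar e$ to the image of the head of $e$. Otherwise it has mean zero. Maps of the first kind correspond bijectively to embeddings of type $\sigma$, so $\mathbb E[Y_0]=k^{-k}N_\sigma$.

Each term lies in $[-1,1]$, and terms whose maps have disjoint images are independent. By Lemma 6, at most $U\cdot(k+\ell)^2D^*U/W$ ordered pairs of maps have intersecting images. Hence
$$\mathrm{Var}(Y_0)\le(k+\ell)^2U^2D^*/n.\tag{6}$$

*Laplacian noise.* List the non-root nodes as $a_1,\dots,a_\ell$, children before parents. Let $b_i$ be the parent of $a_i$, which is an original node. Write the noise in $S_{a_i}(y)$ as $\|M_{a_i}\|_\infty\,\xi_i(y)/\varepsilon'$, where the $\xi_i(y)$ are independent $\mathrm{Lap}(1)$ variables.

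Put $\theta_i=1+\max_y|\xi_i(y)|/\varepsilon'$. These variables are independent, and $\mathbb E[\theta_i^2]=O((\ln n/\varepsilon')^2)$. By (1),
$$|S_{a_i}(y)|\le\sigma_{b_i}\,\theta_i\,\|M_{a_i}\|_\infty\qquad\text{for }y\in V_{b_i}.\tag{7}$$

Let $T_i=T-\{a_1,\dots,a_i\}$, and define
$$Y_i=\sum_{\sigma\text{-maps }x\text{ of }T_i}\ \prod_{b\in T_i}\Big(g_b(x_b)\prod_{a\text{ child of }b,\ a\notin T_i}S_a(x_b)\Big).$$
This agrees with $Y_0$ above, and the output is $k^kY_\ell$.

In $Y_{i-1}$, the factor belonging to $a_i$ is $M_{a_i}(x_{a_i})$. Summing it over the possible images of $a_i$ gives $S_{a_i}(x_{b_i})$ without its noise. Therefore
$$Y_i-Y_{i-1}=\frac1{\varepsilon'}\sum_{y\in V_{b_i}}\gamma_i(y)\,\xi_i(y).$$
Here $\gamma_i(y)$ is $\|M_{a_i}\|_\infty$ times the part of the sum $Y_i$ with $x_{b_i}=y$, with the factor $S_{a_i}(y)$ omitted. It depends only on the colors, the signs and $\xi_1,\dots,\xi_{i-1}$. So $(Y_i)$ is a martingale, which proves the claim about the mean.

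Applying (7) repeatedly shows that each term of $\gamma_i(y)$, including the factor $\|M_{a_i}\|_\infty$, has absolute value at most $\prod_{j<i}\sigma_{b_j}\theta_j$. By Lemma 6, there are at most $\sigma_{b_i}U_\sigma(T_i)/W$ terms. The node $a_j$ has degree one in $T_{j-1}$, so $U_\sigma(T_{j-1})=\sigma_{b_j}U_\sigma(T_j)$. These three facts give
$$|\gamma_i(y)|\le\frac UW\prod_{j<i}\theta_j.$$
As $W\ge n$, we obtain
$$\mathbb E\big[(Y_i-Y_{i-1})^2\big]\le\frac{2n}{\varepsilon'^2}\cdot\frac{U^2}{W^2}\prod_{j<i}\mathbb E[\theta_j^2]=O\Big(\frac{U^2(\ln n/\varepsilon')^{2\ell}}n\Big).$$
The variance of $Y_\ell$ is the sum of these $\ell$ quantities and $\mathrm{Var}(Y_0)$, which is bounded in (6). ∎

The term $D^*/n$ is not small when some degree is linear in $n$. Repetition reduces this term but divides the privacy budget. The next lemma balances the two effects.

**Lemma 10.** Let $\varepsilon\le1$ and $1\le L\le\binom k2$. Suppose that after Algorithm 1 the server lists $P=\tilde O(1)$ triples $(H',\sigma,T)$. In each, $H'$ is a pattern on $V(H)$ with at most $L$ edges, $\sigma$ is a type, and $T$ is an unfolding of $H'$. There is a $k$-round protocol with total budget $\varepsilon/2$ and a public number
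$$\rho_L=\tilde O\Big(\varepsilon^{-L}\sqrt{(D^*)^{1-1/(2L)}/n}\Big)$$
with the following property. With probability at least $1-1/(2n)$, for every triple, the protocol estimates the number of type-$\sigma$ embeddings of $H'$ within $\rho_LU_\sigma(T)$.

*Proof.* Set
$$R=\big\lceil(D^*)^{1/(2L)}\big\rceil,\qquad J=2\lceil\log_2(2nP)\rceil+1,\qquad\varepsilon'=\frac{\varepsilon}{2PRJL},$$
$$\rho_L^2=8c_k\,\frac{D^*+(\ln n/\varepsilon')^{2L}}{nR}.$$
Since $(\ln n/\varepsilon')^{2L}=\tilde O(\varepsilon^{-2L}D^*)$, the number $\rho_L$ has the stated order.

For each triple, run $RJ$ independent copies of Algorithm 2, all in parallel. Average them in $J$ groups of size $R$, and return the median of the averages. Each user spends at most $PRJL\varepsilon'=\varepsilon/2$, whether or not (1) holds.

By Lemma 9 and Chebyshev's inequality, an average misses its target by more than $\rho_LU_\sigma(T)$ with probability at most $1/8$. The median does so with probability at most $2^J8^{-J/2}\le1/(2nP)$. A union bound completes the proof. ∎

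### 4.2 Combining the Types

> **Algorithm 3: SubgraphCounting$(H,\varepsilon)$**
>
> 1. **[All users and server]** Run Algorithm 1.
> 2. **[Server]** For each $\sigma\in\Sigma$, choose an unfolding $T_\sigma$ that attains $U_\sigma$.
> 3. **[All users and server]** Apply Lemma 10 with $L=\ell$ to the triples $(H,\sigma,T_\sigma)$. Let $\hat N_\sigma$ be the estimates.
> 4. **[Server]** Return
> $$X=\frac1{|\mathrm{Aut}(H)|}\sum_{\sigma\in\Sigma}\max\{0,\ \hat N_\sigma-\rho_\ell U_\sigma\}.$$

**Theorem 11.** Algorithm 3 is $\varepsilon$-edge LDP on all graphs. It uses at most $k+1$ rounds and polynomial time, and each user sends $\tilde O(n^{1/(2\ell)})$ numbers.

*Proof.* Steps 1 and 3 each spend at most $\varepsilon/2$ per user. They take one round and at most $k$ rounds, respectively. Each user answers $1+PRJ\ell=\tilde O(n^{1/(2\ell)})$ queries, and each run of Algorithm 2 takes $O(n+m)$ arithmetic operations. ∎

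**Theorem 12.** Let $0<\varepsilon\le1$. On every graph $G$, with probability at least $1-1/n$, the output of Algorithm 3 is $t$-accurate for $\#H$, where
$$t=\tilde O\Big(\varepsilon^{-3}\,w^{2k+1}\,n^{1-\frac1{2\ell}}\,d_{\max}^{\frac1{2\ell}-\frac1{4\ell^2}}\Big)\ \le\ \tilde O\Big(\varepsilon^{-3}\,w^{2k+1}\,n^{1-\frac1{4\ell^2}}\Big).$$
In particular, $0\le\#H(G)-X\le t\,\Delta_H(G)$.

*Proof.* With probability at least $1-1/n$, both (1) and the conclusion of Lemma 10 hold. Then, for every type,
$$\max\{0,N_\sigma-2\rho_\ell U_\sigma\}\ \le\ \max\{0,\hat N_\sigma-\rho_\ell U_\sigma\}\ \le\ N_\sigma.$$
Every embedding has exactly one type, so the right inequality gives $X\le\#H(G)$.

Apply Corollary 8 with $\eta=2\rho_\ell$, and let $F=\bigcup_\sigma F_\sigma$. The left inequality gives $\#H(G-F)\le X$. Moreover,
$$|F|\le|\Sigma|\big(\ell\kappa w^{2k}W(2\rho_\ell)^{1/\ell}+1\big).$$
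Substituting the bound on $\rho_\ell$ and the bounds on $W$ and $D^*$ from (1) gives the stated $t$. Finally, each deleted edge destroys at most $\Delta_H(G)$ copies. ∎

## 5 Induced Subgraph Counting

Induced copies raise two new issues. Checking a non-edge between two vertices of large degree inflates $U_\sigma$, and deleting an edge can create induced copies. We handle the first by discarding the few edges between such vertices. We handle the second by isolating vertices instead of deleting single edges.

**Theorem 13.** Let $0<\varepsilon\le1$ and $L=\binom k2$. There is a polynomial-time $\varepsilon$-edge LDP algorithm with at most $k+1$ rounds whose output, on every graph and with probability at least $1-1/n$, is $t$-accurate for $\#^{\mathrm{ind}}H$, where
$$t=\tilde O\big(\varepsilon^{-L-1}\,w^{2k+1}\,n^{1-1/(8L^2)}\big).$$

*Proof.* Run Algorithm 1 and put $\Gamma=n^{1/(8L^2)}$. Call $y$ *heavy* if $D(y)>\Gamma$ and *light* otherwise. Let $G_0$ be $G$ without the edges that join two heavy vertices. There are at most $W/\Gamma$ heavy vertices, so at most $\delta W/\Gamma$ edges are removed.

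From now on, users answer with their adjacency vectors in $G_0$. Each user obtains this vector by zeroing a public set of coordinates, so the budgets are unaffected. The results of Sections 3 and 4.1 apply to $G_0$ with the same weights and the same $w$.

Fix a type $\sigma$. Let $\bar E_\sigma$ be the set of non-edges $uv$ of $H$ with $\min\{\sigma_u,\sigma_v\}\le\Gamma$. Every embedding of type $\sigma$ sends the other non-edges of $H$ to non-edges of $G_0$. Inclusion–exclusion in $G_0$ therefore gives
$$N_\sigma^{\mathrm{ind}}=\sum_{A\subseteq\bar E_\sigma}(-1)^{|A|}N_\sigma(H+A),$$
where $N_\sigma(H+A)$ counts the type-$\sigma$ embeddings of $H$ with the edges of $A$ added.

Extend an optimal unfolding of $H$ to $H+A$ by cutting every edge of $A$, with a tail $v$ that satisfies $\sigma_v\le\Gamma$. The extended unfolding $T$ has $U_\sigma(T)\le\Gamma^{L-\ell}U_\sigma$. Apply Lemma 10 to all these triples. It yields estimates $\hat N_\sigma^{\mathrm{ind}}$ with error at most $\rho U_\sigma$, where
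$$\rho=2^L\Gamma^{L-\ell}\rho_L,\qquad\rho_L=\tilde O\big(\varepsilon^{-L}n^{-1/(4L)}\big).$$
The algorithm returns
$$X=\frac1{|\mathrm{Aut}(H)|}\sum_\sigma\max\{0,\ \hat N_\sigma^{\mathrm{ind}}-\rho U_\sigma\}.$$
As before, $X\le\#^{\mathrm{ind}}H(G_0)$.

For the other inequality, apply the induced form of Corollary 8 to $G_0$ with $\eta=2\rho$. For each edge of each $F_\sigma$, choose a light endpoint and delete all its edges, of which there are at most $\Gamma$. Call the resulting graph $G_1$.

Since $H$ has no isolated vertex, an induced embedding in $G_1$ avoids the chosen endpoints. It is therefore an induced embedding in $G_0$ that avoids every $F_\sigma$. Hence $\#^{\mathrm{ind}}H(G_1)\le X$.

Both $G_0$ and $G_1$ arise from $G$ by deleting at most
$$\frac{\delta W}\Gamma+\tilde O\big(w^{2k}W(\Gamma^L\rho_L)^{1/\ell}+\Gamma\big)$$
edges. We have $\Gamma^L\rho_L=\tilde O(\varepsilon^{-L}n^{-1/(8L)})$ and $\ell\le L$. The bound on $W$ in (1) now gives the stated $t$. ∎

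## 6 Lower Bounds and the Characterization

In this section $\varepsilon>0$ is any fixed constant, and algorithms may use any number of rounds.

### 6.1 Hiding a Parity

**Lemma 14.** Let $a\ge2$. Let $A_1,B_1,\dots,A_a,B_a$ be pairwise disjoint vertex sets of a graph $G_0$, each of size at least $d$, with no edge between $A_i$ and $B_i$. Choose pairs $e_i\in A_i\times B_i$ uniformly and independently.

Under the *even rule*, add to $G_0$ a uniformly random subset of $\{e_1,\dots,e_a\}$ that omits an even number of the pairs. Define the *odd rule* in the same way. For every $\varepsilon$-edge LDP algorithm, the transcript distributions under the two rules have total variation distance $O_{a,\varepsilon}(d^{-a/2})$.

*Proof.* Order the queries so that one user answers at each step. Expectations and norms refer to the transcript distribution on $G_0$.

For a non-edge $e$, let $\Lambda_e(j)$ be the likelihood ratio of the first $j$ steps on $G_0+e$ relative to $G_0$. This is a martingale that starts at $1$ and stays in $[e^{-2\varepsilon},e^{2\varepsilon}]$. It changes only when an endpoint of $e$ answers. We omit the time index for final values.

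The likelihood of a transcript is a product over its steps, and each factor depends on the graph only through the neighbors of the answering user. Hence, for a matching $F$ of non-edges, the likelihood ratio of $G_0+F$ relative to $G_0$ is $\prod_{e\in F}\Lambda_e$.

Define the martingales
$$\Psi_i(j)=\frac1{|A_i||B_i|}\sum_{e\in A_i\times B_i}\big(\Lambda_e(j)-1\big).$$
Adding the random pairs $e_i$ with $i\in I$ gives the likelihood ratio $\prod_{i\in I}(1+\Psi_i)$. The likelihood ratios of the two rules therefore differ by
$$2^{1-a}\sum_{I\subseteq[a]}(-1)^{a-|I|}\prod_{i\in I}(1+\Psi_i)=2^{1-a}\prod_{i=1}^a\Psi_i.$$
By Hölder's inequality, the total variation distance is at most $\prod_i\|\Psi_i\|_a$.

One user belongs to at most a $1/d$ fraction of the pairs in $A_i\times B_i$. Applying the Cauchy–Schwarz inequality to each increment gives
$$[\Psi_i]\le\frac1d\cdot\frac1{|A_i||B_i|}\sum_{e\in A_i\times B_i}[\Lambda_e].$$
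Each $\Lambda_e$ is bounded, so Burkholder's inequality gives $\|[\Lambda_e]\|_{a/2}=O_{a,\varepsilon}(1)$. By the triangle inequality, $\|[\Psi_i]\|_{a/2}=O_{a,\varepsilon}(1/d)$. A second application of Burkholder's inequality gives $\|\Psi_i\|_a=O_{a,\varepsilon}(d^{-1/2})$. ∎

### 6.2 Hiding Many Cycles

Let $a,r\ge3$. Take a simple *base graph* whose edges are partitioned into $\mu$ cycles of length $a$, and which has no other cycle of length $a$. Call its vertices *hubs*, and suppose that each hub lies on at most $d$ of these cycles. Orient each of them cyclically. We build a random graph in three steps.

1. Start with the hubs and no edges. Attach to each hub $u$ a set of $2d$ pendant edges, with ends $A_u$. Attach also $2d$ pendant paths of length $r-2$, with ends $B_u$.
2. Assign distinct ends in $A_u$ to the arcs leaving $u$, and distinct ends in $B_u$ to the arcs entering $u$. These assignments are uniform, and independent for different sets. The *link* of an arc is the pair of ends assigned to it.
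3. For each base cycle independently, insert a random subset of its $a$ links as edges.

Let $\mathcal D_{\mathrm{even}}$ be the distribution obtained when step 3 always follows the even rule. Define $\mathcal D_{\mathrm{odd}}$ likewise.

An inserted link joins two hubs by a path of length $r$. So the cycles of length $ar$ correspond exactly to the base cycles whose links are all inserted. Under $\mathcal D_{\mathrm{odd}}$ there are none. Under $\mathcal D_{\mathrm{even}}$ they are edge-disjoint, and their number is binomial with parameters $\mu$ and $2^{1-a}$.

**Lemma 15.** For every $\varepsilon$-edge LDP algorithm, the transcript distributions under $\mathcal D_{\mathrm{even}}$ and $\mathcal D_{\mathrm{odd}}$ have total variation distance $O_{a,\varepsilon}(\mu\,d^{-a/2})$.

*Proof.* Switch the base cycles from the odd rule to the even rule one at a time. For one switch, condition on the ends and inserted links of all other base cycles. This fixes a graph $G_0$.

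The $2a$ ends of the current cycle are then independent. Each is uniform among the unassigned ends of a different set $A_u$ or $B_u$. Each set has at least $d$ unassigned ends, and no two of these ends are adjacent in $G_0$. Lemma 14 bounds the effect of the switch by $O_{a,\varepsilon}(d^{-a/2})$. Average over the conditioning and sum over the $\mu$ switches. ∎

**Theorem 16.** Let $\mathcal C$ be subgraph-closed and not nowhere dense. There are $k\ge3$ and $\gamma>0$ such that, for all large $n$, there are two distributions on $n$-vertex graphs in $\mathcal C$ with the following properties.

1. All the graphs have degeneracy at most two, and each edge lies on at most one $k$-cycle.
2. Under the first distribution there is no $k$-cycle. Under the second there are at least $\gamma n$ of them, with probability $1-o(1)$.
3. For every fixed $\varepsilon$ and every $\varepsilon$-edge LDP algorithm, the two transcript distributions have total variation distance $o(1)$.

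Consequently, no such algorithm estimates $\#C_k$ on all these graphs within $o(n)$, or $o(n)$-accurately, with probability $2/3$.

*Proof.* By Definition 4 and closure under subgraphs, there is an $r_0$ such that $\mathcal C$ contains every subgraph of $K_j^{(r_0)}$, for every $j$. Put $r=3r_0$. Since $K_j^{(r)}=(K_j^{(3)})^{(r_0)}$, the class also contains every subgraph of every $K_j^{(r)}$.

Each graph produced by our construction is such a subgraph, because an unused pendant path can be extended to a new hub. This remains true after adding isolated vertices. These graphs have degeneracy at most two. We take $a=5$ and $k=5r$.

It remains to choose the base graph. For an integer $q$, the vectors in $[q]^7$ have at most $7q^2$ distinct squared Euclidean norms. So there is a set $\mathcal S\subseteq[q]^7$ of $d=\lceil q^5/7\rceil$ vectors of equal norm. The hubs are $\{0,\dots,4\}\times[5q]^7$. For each $x\in[q]^7$ and $s\in\mathcal S$, include the cycle
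$$(0,x),\ (1,x+s),\ (2,x+2s),\ (3,x+3s),\ (4,x+4s).$$
Each edge determines $(x,s)$, so these $\mu=q^7d$ cycles are edge-disjoint. Each hub lies on at most $d$ of them.

Along any five-cycle, the first coordinate makes five steps of $\pm1$ modulo $5$. They sum to zero modulo $5$, so they all have the same sign. The cycle thus visits each layer once, and its edges give an equation $s_1+s_2+s_3+s_4=4s_5$ with all $s_i\in\mathcal S$. Since the norms are equal, strict convexity forces $s_1=\dots=s_5$. So there are no other five-cycles.

The construction has $\Theta(q^{12})$ vertices, and $\mu=\Theta(q^{12})$. Choose the largest $q$ for which it has at most $n$ vertices, and pad it with isolated vertices. Then $\mu=\Theta(n)$, and $\mathcal D_{\mathrm{odd}}$ and $\mathcal D_{\mathrm{even}}$ have properties 1 and 2. By Lemma 15, the distance between the transcript distributions is
$$O(\mu\,d^{-5/2})=O(q^{12-25/2})=o(1).$$

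An algorithm with additive error $o(n)$ would distinguish the two distributions with advantage $1/3-o(1)$, by comparing its output with $\gamma n/2$. By property 1, an $o(n)$-accurate output has additive error $o(n)$. ∎

A simpler base graph shows that the saving in Theorem 12 must depend on the pattern.

**Theorem 17.** Fix $k\ge9$ and $\varepsilon>0$, and consider planar graphs with $d_{\max}\le\sqrt n$. Some $\varepsilon$-edge LDP algorithm is $\tilde O(n^{1-1/(4k)})$-accurate for $\#C_k$ on these graphs with probability at least $1-1/n$. Every $\varepsilon$-edge LDP algorithm that is $t$-accurate on them with probability $2/3$ has $t=\Omega(n^{1-6/k})$. The same lower bound holds for additive error, even if each component has at most one cycle.

*Proof.* The upper bound follows from Theorems 5 and 12, with $\ell=k$ and budget $\min\{\varepsilon,1\}$.

For the lower bound, take $a=\lfloor k/3\rfloor\ge3$ and $r=3$. The base graph consists of $\mu=\lfloor c\,d^{a/2}\rfloor$ vertex-disjoint cycles of length $a$. At one hub $u$ of each base cycle, lengthen the paths ending in $B_u$ by $k-3a$ edges. A fully linked cycle now has length $k$, and the proof of Lemma 15 is unchanged. For a small enough constant $c>0$, the transcript distributions are at distance at most $1/10$.

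The construction has $\Theta(d^{(a+2)/2})$ vertices. Choose the largest $d$ for which it has at most $n$ vertices, and pad it. Then
$$d=\Theta\big(n^{2/(a+2)}\big),\qquad\mu=\Theta\big(n^{1-2/(a+2)}\big)=\Omega\big(n^{1-6/k}\big).$$
Each component has at most one cycle, so the graph is planar and $\Delta_{C_k}\le1$. Its maximum degree is $4d=O(n^{2/5})$.

The count is zero under $\mathcal D_{\mathrm{odd}}$. It is at least $2^{-a}\mu$ with probability $1-o(1)$ under $\mathcal D_{\mathrm{even}}$. Additive error below $2^{-a-1}\mu$ would give a distinguishing advantage of $1/3-o(1)$, a contradiction. As $\Delta_{C_k}\le1$, the same bound applies to $t$. ∎

### 6.3 The Characterization

**Theorem 18 (main theorem).** Let $\mathcal C$ be a subgraph-closed class, and fix $\varepsilon>0$. The following are equivalent. In each statement the algorithm must be $\varepsilon$-edge LDP and succeed with probability at least $2/3$ on every input considered, for all large $n$.

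1. $\mathcal C$ is nowhere dense.
2. For every pattern $H$, there are $c>0$ and algorithms with at most $|V(H)|+1$ rounds that are $n^{1-c}$-accurate on $\mathcal C$ for $\#H$ and for $\#^{\mathrm{ind}}H$.
3. For every pattern $H$, some algorithm is $o(n)$-accurate on $\mathcal C$ for $\#H$.
4. For every $k\ge3$, some algorithm estimates $\#C_k$ with additive error $o(n)$ on those graphs of $\mathcal C$ in which each edge lies on at most one $k$-cycle.

*Proof.* If statement 1 holds, then $w\le n^{o(1)}$ on $\mathcal C$ by Theorem 5. Theorems 11–13, with budget $\min\{\varepsilon,1\}$, give statement 2 for any $c<1/(8L^2)$, where $L=\binom{|V(H)|}2$. Statement 2 implies statement 3. Statement 3 implies statement 4, because a $t$-accurate estimate has additive error at most $t\,\Delta_{C_k}(G)$. Finally, Theorem 16 shows that statement 4 fails whenever statement 1 fails. ∎

## 7 Conclusion

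Among subgraph-closed classes, nowhere density is exactly the condition under which all subgraph counts can be published $o(n)$-accurately with pure edge local differential privacy. The parameterized approach of [HSS24] thus extends to every pattern once degeneracy is replaced by the weak coloring numbers. The lower bound shows that degeneracy alone is not enough.

The results are asymptotic. The factor $w^{2k+1}$ and the logarithmic factors are large, and we make no claim about practical performance. Three questions remain open. The first is whether the saving $1/(4\ell^2)$ can be improved to order $1/\ell$ when some degrees are nearly linear. The second is whether the lower bounds extend to approximate differential privacy. The third is whether the algorithm extends from induced patterns to counting queries with quantifiers.
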